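\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\def\qed{{\hfill $\Box$ \bigskip}}
\def\pf{\noindent{\bf Proof.} }
\def\R{{\mathbb R}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\s{\mathbf{s}}
\def\eps{\varepsilon}
\def\Cov{\mathrm{Cov}}

\begin{document}

\title{\Large\bf On the Serial Correlation Threshold for the Conditional Maximum Likelihood Estimators in the Truncated Regression Model and the Tobit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang (2008) proved that the conditional maximum likelihood estimators for the truncated regression model and the Tobit model are asymptotically normal for independent observations. We ask how far independence can be relaxed. The models have an intercept, i.i.d.\ regressors with a finite nonsingular second moment matrix, and stationary Gaussian errors, independent of the regressors, with autocorrelations $\rho(k)\to0$. In both models the slope estimator is $\sqrt n$-asymptotically normal if $\sum|\rho(k)|^3<\infty$. For nonnegative, polynomially decaying autocorrelations this condition is necessary even for $\sqrt n$-consistency. Necessity holds for every such regressor distribution, every coefficient vector with nonzero slope, and all but countably many error variances. At the same parameters, if $\rho(k)\sim Lk^{-\alpha}$ with $\alpha<1/3$, the rate is $n^{3\alpha/2}$ and the limit is not normal. At every parameter with nonzero slope, $\sqrt n$-consistency fails for all small $\alpha$. When the slope is zero, $\rho(k)\to0$ is enough for asymptotic normality.
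\end{abstract}

\noindent{\bf Running Title:} Serial correlation threshold for truncated and Tobit regression

\section{Introduction}

The conditional maximum likelihood (ML) estimators for the truncated regression model and the Tobit model treat the observations as independent. Hayashi (2000) states consistency theorems for such estimators with ergodic stationary data, but his conditional ML normality theorem is for i.i.d.\ data. Wang (2008) verified its conditions for both models when $E(\x_t\x_t')$ is finite and nonsingular. We keep this condition and the normal errors, and determine how much serial correlation the conclusion can bear.

{\bf Assumption 1}. The vectors $\x_t=(1,\z_t')'\in\R^K$, $K\ge2$, are i.i.d., and $E(\x_t\x_t')$ is finite and nonsingular. The latent response is
\[
y_t^*=\x_t'\beta_0+\sigma_0e_t,\qquad \beta_0=(a_0,b_0')',\quad \sigma_0>0,\quad t=1,\dots,n.
\]

{\bf Assumption 2}. The sequence $\{e_t\}$ is stationary Gaussian with $N(0,1)$ marginals, is independent of $\{\x_t\}$, and has $\rho(k)=E(e_0e_k)\to0$.

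These assumptions are in force throughout. We call $b_0$ the slope, and write $(\hat a,\hat b,\hat\sigma)$ for the conditional ML estimator. For the known threshold $c$, put $v_t=(c-\x_t'\beta_0)/\sigma_0$ and $D_t=1\{e_t\le v_t\}$. We use a linear transform of the parameters of Olsen (1978),
\[
\theta=(d',\tau)',\qquad d=(\beta-\beta_0)/\sigma,\qquad \tau=\sigma_0/\sigma,
\]
whose true value is $\theta_0=(0',1)'$. Dropping the index $t$, let $w=\tau e-\x'd$ and $u=\tau v-\x'd$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda=\phi/(1-\Phi)$.

\subsection{Truncated Regression Model}

Here $(y_t^*,\x_t)$ is recorded only if $y_t^*>c$, so $n$ counts periods rather than recorded observations. Up to a constant, one period contributes the log conditional likelihood
\[
(1-D)\{\log\tau-w^2/2-\log(1-\Phi(u))\}.
\]
For this model we set $W=1-D$ and $q(u)=\lambda(u)$. Sapra (1992) proved asymptotic normality with serially correlated errors and bounded nonrandom regressors.

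\subsection{Tobit Model}

Here $(\max\{y_t^*,c\},\x_t)$ is recorded in every period, and the contribution is
\[
(1-D)\{\log\tau-w^2/2\}+D\log\Phi(u).
\]
For this model we set $W=D$ and $q(u)=\lambda(-u)$. Amemiya (1973) proved asymptotic normality for independent errors, and Robinson (1982) extended it to weakly dependent errors. Bykhovskaya and Duffy (2025) treat a different kind of persistence, a unit root in the lagged response.

\subsection{Results for Both Models}

In both models the score is
\begin{equation}\label{score}
\s(\x,e;\theta)=(1-D)\begin{bmatrix}w\x\\ 1/\tau-we\end{bmatrix}
+Wq(u)\begin{bmatrix}-\x\\ v\end{bmatrix}.
\end{equation}
At $\theta_0$ it has mean zero, and $J=E(\s\s')$ equals minus the expected Hessian (Hayashi, 2000; Wang, 2008). The matrix $J$ is nonsingular. Indeed, if a linear combination of the entries of $\s$ vanishes a.s., the coefficients of $e^2$ and $e$ on $\{e>v\}$ must vanish, and Assumption 1 forces the combination to be trivial.

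Let $\Pi$ select the $K-1$ slope coordinates of $\theta$, and let $H_j$ be the Hermite polynomials, with $H_1=e$, $H_2=e^2-1$, $H_3=e^3-3e$. Write $E_\x$ for expectation over $\x$ with $e$ fixed, and define
\begin{equation}\label{defs}
\psi=\sigma_0\Pi J^{-1}\s(\x,e;\theta_0),\quad G(e)=E_\x\psi,\quad g_j=E(GH_j),\quad \kappa=g_3/6 .
\end{equation}
For independent errors the asymptotic variance of $\hat b$ is $\Sigma_0=E(\psi\psi')$. We prove the following.

\begin{enumerate}
\item The slope estimator is $\sqrt n$-asymptotically normal if $\sum|\rho(k)|^3<\infty$, or if $b_0=0$ (Theorem \ref{clt}).
\item For every regressor distribution and every $\beta_0$ with $b_0\ne0$, we have $\kappa\neq0$ for all but countably many $\sigma_0$ (Lemma \ref{kappa}).
\item Let $\rho$ be nonnegative with polynomial decay, and let $\kappa\ne0$. Then $\hat a$, $\hat\sigma^2$ and $\hat b$ are $\sqrt n$-consistent exactly when $\sum\rho(k)$, $\sum\rho(k)^2$ and $\sum\rho(k)^3$, respectively, converge (Theorem \ref{iff}).
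\item If $\kappa\neq0$ and $\rho(k)\sim Lk^{-\alpha}$ with $\alpha<1/3$, then $n^{3\alpha/2}(\hat b-b_0)$ has an explicit non-normal limit (Theorem \ref{limit}). Whenever $b_0\ne0$, even if $\kappa=0$, $\sqrt n$-consistency fails for all small $\alpha$ (Theorem \ref{every}).
\end{enumerate}

For fractional Gaussian noise and $\kappa\ne0$, the slope is thus $\sqrt n$-consistent exactly when the Hurst index is below $5/6$. The results of Robinson and Sapra concern the whole parameter vector, which in the setting of item 3 is $\sqrt n$-consistent only for summable correlations.

The failure is caused by the truncation or censoring. Without them $\hat b$ is the least squares slope, and conditioning on the errors shows that it is $\sqrt n$-asymptotically normal under Assumptions 1 and 2 alone. For linear regression with long memory see Robinson and Hidalgo (1997) and Koul and Surgailis (1997).

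The closest earlier idea is due to Beran and Ghosh (1991). They observed, for tests of normality, that fitting a mean and a variance removes two Hermite terms and leads to the value $5/6$. Boutahar (2010) studied sample skewness under long memory. Bai and Taqqu (2018) review the analogous limit for the sample variance, and warn that higher Hermite ranks are sensitive to transformations of the errors. Our results do rely on Gaussian errors. What is new here, to our knowledge, is the reduction of the two ML slopes to the skewness of the unobserved errors under second moments only, the proof that its coefficient is generically nonzero for every regressor distribution, and necessity without regular variation of $\rho$.

Section 2 proves asymptotic normality, Section 3 proves necessity, and Section 4 describes what happens beyond the threshold. We use the notation
\[
P_nf=\frac1n\sum_{t=1}^nf(e_t),\qquad h_j=P_nH_j,\qquad V_j=\frac1{n^2}\sum_{s,t=1}^n|\rho(s-t)|^j ,
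\]
and three known propositions. A function has Hermite rank at least $j$ if it is orthogonal to $H_0,\dots,H_{j-1}$ in $L^2(\phi)$.

\begin{prop}[Breuer and Major, 1983]\label{bm}
If $f\in L^2(\phi)$ has Hermite rank at least $j\geq1$ and $\sum|\rho(k)|^j<\infty$, then $\sqrt nP_nf\to_dN\bigl(0,\sum_{k\in\mathbb Z}\Cov(f(e_0),f(e_k))\bigr)$.
\end{prop}

\begin{prop}[Dobrushin and Major, 1979; Taqqu, 1979; Bai and Taqqu, 2013]\label{dm}
Let $\rho(k)\sim Lk^{-\alpha}$ with $L>0$ and $0<\alpha<1/m$. Then $(n^{j\alpha/2}h_j)_{j\le m}\to_d(L^{j/2}Z_j)_{j\le m}$. The $Z_j$ are multiple Wiener--It\^o integrals with respect to one Brownian motion, with kernels $\int_0^1\zeta_t^{\otimes j}dt$. Here $\zeta_t(y)=c_\alpha(t-y)_+^{-(1+\alpha)/2}$, and $c_\alpha>0$ is chosen so that $\int\zeta_s\zeta_t=|s-t|^{-\alpha}$.
\end{prop}

\begin{prop}[Janson, 1997, Chapters 5 and 6]\label{jan}
Let $X$ lie in the sum of the Wiener chaoses of order at most $p$. Then $P(|X|\ge\|X\|_2/2)\ge c_p>0$, with $c_p$ depending only on $p$. If the component of order $p\geq1$ is nonzero, then $P(|X|>y)\ge\exp(-Cy^{2/p})$ for some $C$ and all large $y$.
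\end{prop}

\section{Asymptotic Normality of the Conditional ML Slope Estimator}

We first record some elementary facts. By H\"older's inequality and $\rho(k)\to0$,
\begin{equation}\label{V}
V_1\le V_2^{1/2}\le V_3^{1/3}\to0,\qquad \frac1n\le V_{j+1}\le V_j .
\end{equation}
If $\sum|\rho(k)|^j<\infty$, then $V_j=O(1/n)$. Otherwise $nV_j\to\infty$ and $V_{j+1}=o(V_j)$, because $V_{j+1}\le\eps V_j+C_\eps/n$ for every $\eps>0$. The Hermite expansion gives
\begin{equation}\label{var}
E|P_nf|^2\le V_j\,E|f(e)|^2\quad\text{if $f$ has Hermite rank at least $j$.}
\end{equation}

Let $\s^*=(e\x',1-e^2)'$. At $\theta_0$ the score equals $(1-D)(\s^*-E[\s^*|\x,D])$ in the truncated model and $(1-D)\s^*+DE[\s^*|\x,D]$ in the Tobit model. In both cases $E(\s\s^{*\prime})=E(\s\s')=J$. The first and last entries of $\s^*$ are $H_1$ and $-H_2$, so
\begin{equation}\label{rank}
g_0=g_1=g_2=0 .
\end{equation}

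Let $S_n(\theta)=n^{-1}\sum_t\s(\x_t,e_t;\theta)$. The next lemma also holds for $K=1$.

\begin{lemma}\label{cons}
With probability tending to one the log likelihood has a unique maximizer $\hat\theta$, and $\hat\theta\to_p\theta_0$. For any random $\theta_n\to_p\theta_0$,
\[
S_n(\theta_n)=(J+o_p(1))(\hat\theta-\theta_n).
\]
\end{lemma}

\pf Since $0<\lambda'<1$, the Hessian of one period is bounded near $\theta_0$ by $C(|\x|^2+e^2)$, and it is continuous in $\theta$. The sequence $(\x_t,e_t)$ is mixing, hence ergodic. By the ergodic theorem and dominated convergence, $S_n(\theta_0)\to_p0$, and the average Hessian tends to $-J$ uniformly on any neighborhoods shrinking to $\theta_0$. This gives a consistent strict local maximizer. Integrating the Hessian along a segment gives the display.

The Tobit log likelihood is concave in $\theta$. The truncated one is concave in $(\tau d,\tau^2)$, the natural parameter of an exponential family. So the local maximizer is the unique global one. \qed

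Expanding around $\theta_0$ would leave a remainder larger than $n^{-1/2}$, because the intercept may converge slowly. We expand instead around the parameter that matches the sample mean and variance of the errors. For $\eta=(\mu,\omega)\in[-\frac12,\frac12]^2$, put
\[
\theta(\eta)=(1+\omega)^{-1/2}(\mu,0,\dots,0,1)'.
\]
This corresponds to $a=a_0+\sigma_0\mu$, $b=b_0$ and $\sigma^2=\sigma_0^2(1+\omega)$. Define
\begin{gather*}
F_\eta(e)=E_\x\s(\x,e;\theta(\eta)),\qquad f_j(\eta)=E[F_\eta(e)H_j(e)],\\
R^p_\eta=F_\eta-\sum_{j=0}^pf_j(\eta)H_j/j!,\qquad M_n(\eta)=S_n(\theta(\eta))-P_nF_\eta .
\end{gather*}
Let $E_\eta$ denote integration over $e\sim N(\mu,1+\omega)$. Under that law $\theta(\eta)$ is the true parameter, so
\begin{equation}\label{ident}
E_\eta F_\eta=0 .
\end{equation}

\begin{lemma}\label{unif}
The functions $f_j$ are smooth. For any random $\eta_n\to_p0$ and fixed $p$,
\begin{align*}
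M_n(\eta_n)&=M_n(0)+o_p(n^{-1/2})=O_p(n^{-1/2}),\\
P_nR^p_{\eta_n}&=P_nR^p_0+o_p(V_{p+1}^{1/2})=O_p(V_{p+1}^{1/2}).
\end{align*}
\end{lemma}

\pf For each $j\ge0$,
\begin{equation}\label{mills}
(1+|u|)^j|\lambda^{(j)}(u)|\le C_j(1+u_+).
\end{equation}
For $u\le1$ this follows from the decay of $\phi$. For $u\ge1$, write $\lambda(u)=u-(\log m)'(u)$ with $m(u)=\int_0^\infty\exp(-uy-y^2/2)\,dy$. Then use $m(u)\ge1/(Cu)$ and $|m^{(k)}(u)|\le k!\,u^{-k-1}$.

At $\theta(\eta)$ we have $u=(v-\mu)/\sqrt{1+\omega}$ and $w=(e-\mu)/\sqrt{1+\omega}$, while $D$ does not depend on $\eta$. Any derivative of $q(u)$ in $\eta$ is a sum of terms $q^{(j)}(u)$ times a polynomial in $u$ of degree at most $j$, with bounded coefficients. On $\{W=1\}$ we have $u<w$ in the truncated model and $-u\le-w$ in the Tobit model. So \eqref{mills} bounds these derivatives, and $q(u)$ itself, by $C(1+|e|)$ on that set. Since $|v|\le C|\x|$, the score $\s(\x,e;\theta(\eta))$ and each of its derivatives in $\eta$ are bounded by $C|\x|(1+e^2)$.

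We may therefore differentiate under all expectations, and the $f_j$ are smooth. Given $\{e_t\}$, the summands of $M_n$ are independent and centered, so $M_n(\eta)$ and its derivatives have $L^2$ norm at most $Cn^{-1/2}$. By \eqref{var}, $P_nR_\eta^p$ and its derivatives have $L^2$ norm at most $CV_{p+1}^{1/2}$.

For a smooth function $X$ on $[-\eps,\eps]^2$,
\[
\sup|X-X(0)|\le\int_{-\eps}^\eps|\partial_\mu X(\mu,0)|\,d\mu+\int_{-\eps}^\eps|\partial_\omega X(0,\omega)|\,d\omega+\iint_{[-\eps,\eps]^2}|\partial_\mu\partial_\omega X| .
\]
The expected suprema for the two processes are thus at most $C\eps n^{-1/2}$ and $C\eps V_{p+1}^{1/2}$. Apply Markov's inequality and let $\eps\to0$. \qed

Define
\[
\omega_n=\frac1n\sum_t(e_t-h_1)^2-1=h_2-h_1^2,\qquad
T_n=\frac1n\sum_t(e_t-h_1)^3=h_3-3h_1h_2+2h_1^3 .
\]

\begin{lemma}\label{expand}
In both models,
\begin{align}
\hat a-a_0&=\sigma_0h_1+O_p(V_3^{1/2}),\qquad \hat\sigma^2-\sigma_0^2=\sigma_0^2\omega_n+O_p(V_3^{1/2}),\label{as}\\
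\hat b-b_0&=\kappa T_n+P_n(G-\kappa H_3)+\frac1n\sum_t\{\psi(\x_t,e_t)-G(e_t)\}+o_p(V_3^{1/2}).\label{b}
\end{align}
The three terms in \eqref{b} are $O_p(V_3^{1/2})$, $O_p(V_4^{1/2})$ and $O_p(n^{-1/2})$.
\end{lemma}

\pf Take $\eta_n=(h_1,\omega_n)$. By \eqref{V} and \eqref{var},
\[
|h_1|+|\omega_n|^{1/2}=O_p(V_3^{1/6}),\qquad T_n=O_p(V_3^{1/2}).
\]
The functionals $P_n$ and $E_{\eta_n}$ agree on polynomials of degree at most two, and $(P_n-E_{\eta_n})H_3=T_n$. Hence \eqref{ident} gives the exact identity
\[
P_nF_{\eta_n}=\tfrac16f_3(\eta_n)T_n+P_nR^3_{\eta_n}-E_{\eta_n}R^3_{\eta_n}.
\]

To bound the last term, let $\eps=|\mu|+|\omega|^{1/2}\in(0,\frac12]$ and $\tilde\eta=(\mu/(2\eps),\omega/(2\eps)^2)$. The generating function $\sum_jy^jE_\eta H_j/j!=\exp(\mu y+\omega y^2/2)$ shows that $E_\eta H_j=(2\eps)^jE_{\tilde\eta}H_j$. The sum $\sum_j(E_{\tilde\eta}H_j)^2/j!$ is the squared $L^2(\phi)$ norm of the density of $N(\tilde\mu,1+\tilde\omega)$ relative to $N(0,1)$. It is bounded because $|\tilde\mu|\le\frac12$ and $|\tilde\omega|\le\frac14$. By the Cauchy--Schwarz inequality,
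\[
|E_\eta R_\eta^3|=\Bigl|\sum_{j\ge4}f_j(\eta)E_\eta H_j/j!\Bigr|\le C\eps^4 .
\]
At $\eta_n$ this is $O_p(V_3^{2/3})$. Lemma \ref{unif} now yields
\[
S_n(\theta(\eta_n))=\tfrac16f_3(0)T_n+P_nR_0^3+M_n(0)+o_p(V_3^{1/2})=O_p(V_3^{1/2}).
\]
By Lemma \ref{cons}, $\hat\theta-\theta(\eta_n)=J^{-1}S_n(\theta(\eta_n))+o_p(V_3^{1/2})$, which gives \eqref{as}. For \eqref{b}, use $\hat b-b_0=\hat\sigma\Pi\hat\theta$ and $\Pi\theta(\eta_n)=0$, and note that $\sigma_0\Pi J^{-1}R_0^3=G-\kappa H_3$ by \eqref{rank}. \qed

\begin{thm}\label{clt}
The following hold in both models.

(i) If $\sum|\rho(k)|^3<\infty$, then $\sqrt n(\hat b-b_0)\to_dN(0,\Sigma)$, where
\begin{equation}\label{avar}
\Sigma=\Sigma_0+\sum_{j\ge3}\frac{g_jg_j'}{j!}\sum_{k\ne0}\rho(k)^j .
\end{equation}

(ii) If $b_0=0$, then $\sqrt n\,\hat b\to_dN(0,\Sigma_0)$ with no further condition on $\rho$.
\end{thm}

\pf (i) Here $V_3=O(1/n)$ and $V_2=O(n^{-2/3})$. For every fixed $l$,
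\[
V_1\le\frac{2l}n+2n^{-1/3}\Bigl(\sum_{k\ge l}|\rho(k)|^3\Bigr)^{1/3},
\]
so $V_1=o(n^{-1/3})$. Therefore $T_n-h_3=o_p(n^{-1/2})$, and \eqref{b} becomes
\[
\sqrt n(\hat b-b_0)=\sqrt nP_nG+n^{-1/2}\sum_t\{\psi(\x_t,e_t)-G(e_t)\}+o_p(1).
\]
Given $\{e_t\}$, the second term is a sum of independent centered vectors. By the ergodic theorem, almost surely its conditional variance tends to $\Sigma_0-E(GG')$ and Lindeberg's condition holds. The first term depends only on $\{e_t\}$, and is asymptotically normal by \eqref{rank} and Proposition \ref{bm}. The two limits are therefore independent, and their variances add to \eqref{avar}.

(ii) Centering $\z_t$ changes neither $\hat b$ nor $\psi$, so assume $E\z_t=0$. Now $v_t$ is constant. The slope entries of $\s(\x,e;\theta(\eta))$ equal $\z$ times a function of $(e,\eta)$, and the other two entries do not involve $\z$. Hence $\Pi F_\eta=0$, $J$ is block diagonal, and $G=0$.

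Let $\eta_n$ be the ML estimator in the model with only an intercept. It is consistent by Lemma \ref{cons}. The first and last entries of $S_n(\theta(\eta_n))$ vanish, and the others equal $\Pi M_n(\eta_n)=\Pi M_n(0)+o_p(n^{-1/2})$. Lemma \ref{cons} gives $\hat b=n^{-1}\sum_t\psi(\x_t,e_t)+o_p(n^{-1/2})$. The conditional central limit theorem used in (i) completes the proof. \qed

\section{Necessity of the Summability Conditions}

We need two lemmas. The first shows that the coefficient of $T_n$ in \eqref{b} rarely vanishes.

\begin{lemma}\label{kappa}
Fix the distribution of $\x_t$, the threshold $c$, and $\beta_0$ with $b_0\ne0$. Then $\kappa$ is real analytic in $\sigma_0\in(0,\infty)$, and
\[
\lim_{\sigma_0\to\infty}\kappa=\frac{b_0}{3\sqrt{2\pi}}\times
\begin{cases}
\dfrac{16-5\pi}{(\pi-2)(\pi-3)}&\text{in the truncated model},\\[3mm]
\dfrac{16+\pi}{(\pi+1)(\pi+2)}&\text{in the Tobit model}.
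\end{cases}
\]
Hence the set of $\sigma_0$ with $\kappa=0$ is bounded and has no accumulation point in $(0,\infty)$. In particular it is countable.
\end{lemma}

\pf Again assume $E\z=0$. Let $\epsilon=-1$ in the truncated model and $\epsilon=1$ in the Tobit model. Put
\[
A_{ij}(v)=\int_v^\infty H_iH_j\phi+\epsilon H_{i-1}(v)H_{j-1}(v)\phi(v)q(v).
\]
Write $J^{-1}f_3(0)=(p_1,\mathbf p',-p_2)'$, so that $\kappa=\sigma_0\mathbf p/6$. We compute $J$ and $f_3(0)$ from the projection formulas before \eqref{rank}, using $\int_v^\infty H_j\phi=H_{j-1}(v)\phi(v)$. The linear system becomes
\begin{equation}\label{sys}
\begin{split}
E\bigl[\x\{A_{11}(p_1+\z'\mathbf p)+A_{12}p_2-A_{13}\}\bigr]&=0,\\
E\bigl[A_{12}(p_1+\z'\mathbf p)+A_{22}p_2-A_{23}\bigr]&=0,
\end{split}
\end{equation}
with each $A_{ij}$ evaluated at $v=(c-\x'\beta_0)/\sigma_0$.

The entire function $1-\Phi(v)$ has no real zero. Within $|\arg(\pm v)|<\pi/8$, it is asymptotic to $\phi(v)/v$ on the right and tends to $1$ on the left. So it has no zero in some thinner double sector about the real axis, and the $A_{ij}$ are holomorphic and bounded there. Since $E|\x|^2<\infty$, the coefficients of \eqref{sys} extend holomorphically in $\sigma_0$ to a sector about $(0,\infty)$. As $J$ is nonsingular, $\kappa$ is real analytic.

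Let $\phi_0=(2\pi)^{-1/2}$. At $v=0$,
\begin{gather*}
A_{11}=\tfrac12+\tfrac\epsilon\pi,\quad A_{12}=\phi_0,\quad A_{22}=1,\quad A_{13}=-\tfrac\epsilon\pi,\quad A_{23}=3\phi_0,\\
A_{11}'=-\tfrac{2\phi_0}\pi,\quad A_{12}'=\tfrac\epsilon\pi,\quad A_{13}'=\tfrac{2\phi_0}\pi .
\end{gather*}
As $\sigma_0\to\infty$, the system \eqref{sys} converges to a nonsingular system with solution
\[
\mathbf p=0,\qquad \bar p_1=-\frac{3+2\epsilon}{\pi+2\epsilon-1},\qquad \bar p_2=\phi_0(3-\bar p_1).
\]
The derivatives $A_{ij}'$ are bounded on $\R$, so dominated convergence gives
\[
\sigma_0E[\z A_{ij}(v)]\to-A_{ij}'(0)E(\z\z')b_0 .
\]
The slope rows of \eqref{sys} then give $\sigma_0\mathbf p\to-\Delta b_0/A_{11}(0)$, where
\[
\Delta=A_{13}'(0)-\bar p_1A_{11}'(0)-\bar p_2A_{12}'(0)=\frac{\phi_0}\pi\{2-3\epsilon+(2+\epsilon)\bar p_1\}.
\]
Substituting $\epsilon=\mp1$ gives the stated limits. Both are nonzero. \qed

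The second lemma shows that centering at the sample mean does not remove the effect of the correlations. Put $r_{st}=\Cov(e_s-h_1,e_t-h_1)$ and $\tilde V_j=n^{-2}\sum_{s,t}r_{st}^j$.

\begin{lemma}\label{spec}
If $0\le\rho(k)=O(k^{-\alpha})$ for some $\alpha>0$, then $\limsup_n\tilde V_j/V_j>0$ for $j=2,3$.
\end{lemma}

\pf We may take $\alpha<1$. Let $\nu$ be the spectral measure of $\{e_t\}$, let $\Lambda(y)=\nu([-y,y])$, and let $\delta_n(\vartheta)=n^{-1}\sum_{t=1}^n\exp(it\vartheta)$. Since $V_1=\int|\delta_n|^2d\nu$ and $|\delta_n|\ge\frac12$ on $[-1/n,1/n]$,
\begin{equation}\label{poly}
\Lambda(y)=O(y^\alpha)\qquad(y\to0).
\end{equation}
On $[-\pi,\pi]$ the function $(1-n|\vartheta|)_+$ has the nonnegative Fourier coefficients $(2\pi n)^{-1}\{\sin(k/2n)/(k/2n)\}^2$. Integrating it against $\nu$ and using $\rho\ge0$ gives
\[
\frac1n\sum_{|k|<n}\rho(k)\le7\Lambda(1/n).
\]
In particular $\Lambda>0$, and both $\Cov(e_t,h_1)$ and $V_1$ lie in $[0,7\Lambda(1/n)]$. So $|r_{st}-\rho(s-t)|\le21\Lambda(1/n)$. Because $\rho\ge0$, this implies $r_{st}^j\ge\frac12\rho(s-t)^j-C\Lambda(1/n)^j$, and therefore
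\[
V_j\le2\tilde V_j+C\Lambda(1/n)^j .
\]
Suppose that $\tilde V_j=o(V_j)$. It follows that $\tilde V_j=o(\Lambda(1/n)^j)$.

The spectral representation gives
\[
\tilde V_j=\int\Bigl|\frac1n\sum_{t=1}^n\prod_{l=1}^j\{\exp(it\vartheta_l)-\delta_n(\vartheta_l)\}\Bigr|^2\nu(d\vartheta_1)\cdots\nu(d\vartheta_j).
\]
With $\vartheta_l=y_l/n$, the inner average is a Riemann sum that converges locally uniformly to a continuous function of $(y_1,\dots,y_j)$. At $(\pi,\dots,\pi)$ the modulus of the limit is $4/\pi^2$ for $j=2$ and $16/\pi^3-2/(3\pi)>0$ for $j=3$. So there are constants $1<A<\pi<B$ such that $\nu([A/n,B/n])^j\le C\tilde V_j$ for large $n$. Hence
\[
\nu([A/n,B/n])=o(\Lambda(1/n)).
\]
For small $y$, the interval $(y/2,y]$ is covered by a bounded number of intervals $[A/n,B/n]$ with $1/n\le y$. As $\nu$ is symmetric, $\Lambda(y)-\Lambda(y/2)=o(\Lambda(y))$. Thus $\Lambda(y/2)/\Lambda(y)\to1$, which contradicts \eqref{poly}. \qed

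\begin{thm}\label{iff}
Suppose $0\le\rho(k)=O(k^{-\alpha})$ for some $\alpha>0$. Then in both models:

(i) $\hat a-a_0=O_p(n^{-1/2})$ if and only if $\sum\rho(k)<\infty$;

(ii) $\hat\sigma^2-\sigma_0^2=O_p(n^{-1/2})$ if and only if $\sum\rho(k)^2<\infty$;

(iii) provided $\kappa\ne0$, $\hat b-b_0=O_p(n^{-1/2})$ if and only if $\sum\rho(k)^3<\infty$.

\noindent More precisely, the three errors are $O_p(V_j^{1/2})$ for $j=1,2,3$ respectively. When $\sum\rho(k)^j=\infty$, the corresponding error is not $o_p(V_j^{1/2})$, again provided $\kappa\ne0$ if $j=3$.
\end{thm}

\pf The upper bounds follow from Lemma \ref{expand}, \eqref{V} and \eqref{var}. They give the ``if'' statements.

Now let $\sum\rho(k)^j=\infty$, so that $1/n$ and $V_{j+1}$ are both $o(V_j)$. Suppose the corresponding error is $o_p(V_j^{1/2})$. By Lemma \ref{expand}, $h_1$, $\omega_n$ or $T_n$ respectively is then $o_p(V_j^{1/2})$. For $j=1$ this is impossible, since $h_1\sim N(0,V_1)$.

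For $j=2,3$ the statistic is a polynomial of degree $j$ in Gaussian variables. By Proposition \ref{jan} its second moment is $o(V_j)$. Its component in the $j$th chaos has variance $j!\,\tilde V_j$. Hence $\tilde V_j=o(V_j)$, contradicting Lemma \ref{spec}. Since $n^{-1/2}=o(V_j^{1/2})$, the ``only if'' statements follow. \qed

Together with Lemma \ref{kappa}, this shows that the condition of Theorem \ref{clt}(i) is sharp for every regressor distribution. In particular the boundary case $0\le\rho(k)\sim Lk^{-1/3}$ fails when $\kappa\neq0$.

\section{The Conditional ML Slope Estimator beyond the Threshold}

In this section $Z_1,\dots,Z_m$ are as in Proposition \ref{dm}. We give the $j$th argument of a polynomial the weight $j$.

\begin{lemma}\label{chaos}
Let $Q$ be a nonzero polynomial in $m$ variables whose monomials all have weight $p$. Then $Q(Z_1,\dots,Z_m)$ has a nonzero component in the $p$th chaos.
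\end{lemma}

\pf Let $k_Q$ be the kernel of that component. By the product formula for multiple integrals, it is obtained from $Q$ by replacing products with symmetrized tensor products. So for bounded $\chi$ supported in $[0,1]$,
\[
\langle k_Q,\chi^{\otimes p}\rangle=Q\Bigl(\int_0^1f,\dots,\int_0^1f^m\Bigr),\qquad f(t)=\int\zeta_t\chi .
\]
By Abel's inversion formula, every $f\in C_c^\infty(0,1)$ arises from such a $\chi$. If $k_Q=0$, the right side therefore vanishes for all these $f$, and by approximation in $L^m$ for all step functions. Take $f$ with values $y_1,\dots,y_m$ on $m$ intervals of equal length. Then $Q$ vanishes on the range of the map $(y_l)\mapsto(m^{-1}\sum_ly_l^j)_{j\le m}$. The Jacobian of this map is a multiple of the Vandermonde determinant, so its range has interior points. This forces $Q=0$, a contradiction. \qed

\begin{thm}\label{limit}
If $\rho(k)\sim Lk^{-\alpha}$ with $L>0$ and $0<\alpha<1/3$, then in both models
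\[
n^{3\alpha/2}(\hat b-b_0)\to_dL^{3/2}\kappa\,(Z_3-3Z_1Z_2+2Z_1^3).
\]
If $\kappa\ne0$, the limit is nonzero and is not normal.
\end{thm}

\pf Here $V_3\asymp n^{-3\alpha}$, while $V_4$ and $1/n$ are $o(V_3)$. So \eqref{b} reduces to $\hat b-b_0=\kappa T_n+o_p(n^{-3\alpha/2})$, and Proposition \ref{dm} gives the limit. By Lemma \ref{chaos} and Proposition \ref{jan}, the scalar factor has tails at least $\exp(-Cy^{2/3})$, so it is not normal. \qed

The usual linear approximation $n^{-1}\sum_t\psi(\x_t,e_t)$ would give the limit $L^{3/2}\kappa Z_3$. When $\kappa\ne0$, it therefore misses a term as large as the estimation error itself.

It remains to treat the parameters at which $\kappa=0$.

\begin{lemma}\label{nonzero}
If $b_0\ne0$, then $g_m\ne0$ for some $m\ge3$.
\end{lemma}

\pf By \eqref{rank} it suffices to rule out $G=0$ a.e. The matrix $\Gamma=\sigma_0\Pi J^{-1}\Pi'$ is positive definite. Put $r=\Gamma^{-1}b_0$. The slope part of the vector $\sigma_0J^{-1}\Pi'r$ is $b_0$, so \eqref{score} gives
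\[
r'G(e)=E_\x\bigl[1\{v<e\}\{Ae+B(1-e^2)\}\bigr]+E_\x\bigl[Wq(v)(Bv-A)\bigr].
\]
Here $B$ is a constant and $A=\text{const}+\z'b_0=\text{const}-\sigma_0v$. The variable $v$ is nondegenerate and has finite variance, so the second term is bounded in $e$.

Suppose $G=0$ a.e. Dividing by $e^2$ and letting $e\to\infty$ gives $B=0$. Dividing by $e$ then gives $EA=0$, so $A=-\sigma_0(v-Ev)$. Since $Ev^2<\infty$, the first term now tends to zero as $e\to\pm\infty$. Let $e\to+\infty$ in the truncated model and $e\to-\infty$ in the Tobit model. Then $W\to1$, and the second term tends to $\sigma_0\Cov(v,q(v))$. This is nonzero because $q$ is strictly monotone, a contradiction. \qed

\begin{thm}\label{every}
In either model let $b_0\ne0$, and let $m\ge3$ be the least index with $g_m\ne0$. If $\rho(k)\sim Lk^{-\alpha}$ with $L>0$ and $0<\alpha<1/m$, then $\hat b-b_0$ is not $o_p(n^{-m\alpha/2})$. In particular $\hat b$ is not $\sqrt n$-consistent.
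\end{thm}

\pf Put $\eps_n=n^{-m\alpha/2}$ and suppose $\hat b-b_0=o_p(\eps_n)$. Let
\[
\hat\eta=\bigl((\hat a-a_0)/\sigma_0,\ \hat\sigma^2/\sigma_0^2-1\bigr).
\]
The vectors $\hat\theta$ and $\theta(\hat\eta)$ differ only in their slope entries, so Lemma \ref{cons} gives $S_n(\theta(\hat\eta))=o_p(\eps_n)$. For $y\in\R^m$ define the smooth map
\[
\Psi(\eta,y)=\sigma_0J^{-1}\Bigl\{f_0(\eta)+\sum_{j=1}^mf_j(\eta)y_j/j!\Bigr\},
\]
and let $h=(h_1,\dots,h_m)$. Both $n^{-1/2}$ and $V_{m+1}^{1/2}$ are $o(\eps_n)$. Hence Lemma \ref{unif} gives $\Psi(\hat\eta,h)=o_p(\eps_n)$.

We have $\Psi(0,0)=0$ and $\partial_\eta\Psi(0,0)=-\sigma_0\partial_\eta\theta(0)$. The slope rows of this derivative vanish, and its first and last rows form an invertible matrix. By the implicit function theorem, there is a smooth $\eta(y)$ with $\eta(0)=0$ at which the first and last entries of $\Psi$ vanish. Moreover $|\eta-\eta(y)|\le C|\Psi(\eta,y)|$ near the origin. Thus $\hat\eta-\eta(h)=o_p(\eps_n)$, and the smooth function $Q(y)=\Pi\Psi(\eta(y),y)$ satisfies
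\begin{equation}\label{Q}
Q(h)=o_p(\eps_n).
\end{equation}

On the other hand $Q(0)=0$, and $\partial Q/\partial y_m(0)=g_m/m!\ne0$ because $\Pi\partial_\eta\Psi(0,0)=0$. Fix a coordinate of $Q$ in which this derivative is nonzero. Let $Q_p$ be the nonzero part of lowest weight in its Taylor polynomial of degree $m$. Then $1\le p\le m$. By Proposition \ref{dm}, that coordinate of $n^{p\alpha/2}Q(h)$ converges in distribution to $L^{p/2}Q_p(Z_1,\dots,Z_m)$. The limit is not a.s.\ zero, by Lemma \ref{chaos}. This contradicts \eqref{Q}. \qed

Theorems \ref{clt} and \ref{every} show that $\hat b$ is $\sqrt n$-asymptotically normal for all error sequences satisfying Assumption 2 if and only if $b_0=0$.

Lemma \ref{nonzero} also settles when the variance formula for independent data remains correct. For $\rho\ge0$ with $\sum\rho(k)^3<\infty$, the matrix $\Sigma-\Sigma_0$ in \eqref{avar} is positive semidefinite. It vanishes only if $b_0=0$ or the errors are independent.

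We have not determined the exact threshold when $b_0\neq0$ and $\kappa=0$. Nor have we proved the equivalences of Theorem \ref{iff} for correlations that take negative values or decay more slowly than every power.

\end{document}
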